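\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\MC}{\mathsf{MC}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\LTL}{\textup{\textsf{LTL}}}
\newcommand{\PSPACE}{\textup{\textsf{PSPACE}}}
\newcommand{\NL}{\textup{\textsf{NLOGSPACE}}}
\newcommand{\Until}{\mathbin{\mathbf{U}}}

\title[Almost-sure model-checking: a short proof]{Almost-sure model-checking of
single-clock and weak reactive stochastic timed automata:\\ a short proof}
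\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a stochastic timed automaton, delays and edges are drawn at random.
Bertrand et al.\ (2014) determined the complexity of deciding whether a property
holds with probability~$1$ in three settings: arbitrary automata with simple
safety properties; single-clock automata, under regularity conditions on the
delays, with deterministic $\omega$-automata or \LTL{} formulas; and weak
reactive automata with deterministic timed specifications. We give a short proof
of their theorem, lower bounds included. The hard step is that automata of the
last two classes are almost-surely fair. We derive it from one elementary
inequality of Borel--Cantelli type, after which the argument deals with a single
run. For single-clock automata we need only one of the three original
conditions, the continuity of the delay distributions.
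\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Timed automata with random delays}
Timed automata~\cite{AD94} describe systems whose actions obey real-time
constraints. If the time spent in each state and the next edge are drawn at
random, one obtains a \emph{stochastic timed automaton}, which is a Markov chain
with uncountably many states. The first verification question about such a chain
is \emph{almost-sure model-checking}: does a given property hold with
probability~$1$?

For a finite Markov chain and an $\omega$-regular property, the answer depends
only on the underlying graph. The natural substitute for that graph is the
\emph{thick graph}, the region graph without its edges of probability zero. It
can give the wrong answer, because the probability of an edge may decrease so
fast along a run that the edge is never taken. This happens with two clocks and
uniform delays~\cite[Section~6.2]{STA}. One therefore has to prove
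\emph{almost-sure fairness}: with probability~$1$, a run that keeps returning to
a node of the thick graph keeps taking each edge out of it.

\subsection*{Overview of the results}
Building on~\cite{LICS08,BBJM12}, Bertrand, Bouyer, Brihaye, Menet, Baier,
Gr\"o{\ss}er and Jurdzi\'nski~\cite[Theorem~8.4]{STA} showed that almost-sure
model-checking is (i)~\PSPACE-complete for simple safety properties,
(ii)~\NL-complete for single-clock automata against B\"uchi or Muller properties
or deterministic untimed automata, (iii)~\PSPACE-complete for single-clock
automata against \LTL, and (iv)~\PSPACE-complete for reactive and weak reactive
automata against B\"uchi or Muller properties or deterministic timed automata.
Items (ii) and (iii) rest on three conditions on the delay distributions:
continuity, monotonicity, and a bound on the probability of short delays.

We give a new proof of all four items (Theorem~\ref{thm:main}). We also prove
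the two facts behind them: both classes are almost-surely fair, and for both the
thick graph is a correct abstraction for $\omega$-regular properties. Of the
three conditions on single-clock automata, we use only continuity.

\subsection*{Typical runs: the main tool}
Consider an event that concerns only the next $k$ steps. Almost every run has
the following property: the event occurs infinitely often, unless its
probability from the current state tends to zero. This follows by counting first
occurrences. We call a run \emph{typical} if it follows the thick graph and has
this property for a fixed countable list of events.

To prove fairness, we fix one typical run and look for a probability that does
not tend to zero along it. The lower bound is allowed to depend on the run. If
the run keeps returning to the same state, the bound is immediate. If it does
not, and there is one clock, then the clock is eventually monotone, and its
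limit supplies the bound. In a weak reactive automaton, long delays force the
run to keep returning to what is in effect the same state.

\subsection*{Related work}
The fairness proofs of~\cite[Section~7, Appendices~E and~F]{STA} use different
methods for the two classes. The single-clock proof conditions on three kinds of
runs and uses uniform bounds along chains of compact subregions. The reactive
proof decomposes runs into excursions and establishes conditional independence
in order to apply the second Borel--Cantelli lemma. Sections~\ref{sec:typical}
and~\ref{sec:classes} replace both. We keep from~\cite{STA} the thick graph, the
product construction, the passage from fairness to bottom components, the
distinction between finitely and infinitely many resets, and the observation
that a long delay erases the clock values.

The closest later work extends the decisive Markov chains of~\cite{ABM07}.
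Bertrand, Bouyer, Brihaye and Carlier~\cite[Section~8.1]{BBBC18} recover the
correctness of the thick graph for reactive and single-clock automata from a
general theory. In that approach one chooses a set of states, proves that it is
an attractor, bounds probabilities uniformly from below on it, and applies
transfer theorems on decisiveness and sound abstractions. Bouyer, Brihaye,
Randour, Rivi\`ere and Vandenhove~\cite[Section~2.3]{BBRRV22} obtain a more
general decisiveness criterion from L\'evy's zero-one law. They observe that the
conditional probability of reaching a target tends to zero along almost every
run that misses it, which is a close relative of our Lemma~\ref{lem:count}. They
turn this into a criterion with a uniform bound, whereas we apply it run by run.
As a result we need no attractor theorem for single-clock automata and no
transfer theorems. Since our events have a finite horizon, we need no
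martingales either.

Lemma~\ref{lem:count} itself is not new: it is a $k$-step form of one half of
L\'evy's conditional Borel--Cantelli lemma~\cite[Section~12.15]{Wil91}, and we
prove it directly. The idea of isolating one almost-sure set of runs, and then
reasoning about its members individually, goes back to Pnueli's extreme
fairness~\cite{Pnu83,PZ93}. Our hardness proof stores bits as ages of clocks, as
in~\cite{AL02,STA}.

\subsection*{Organisation}
Section~\ref{sec:prelim} defines the model and lists the classical results we
use. Section~\ref{sec:thick} shows what the thick graph decides under fairness.
Section~\ref{sec:typical} introduces typical runs, and
Section~\ref{sec:classes} proves fairness for the two classes. The main theorem
is in Section~\ref{sec:algo}, with the lower bounds in the Appendix. No result
of~\cite{STA,BBBC18,BBRRV22} is used in the proofs.

\section{Preliminaries}\label{sec:prelim}

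\subsection{Timed automata and regions}
A \emph{guard} is a conjunction of comparisons $x\sim c$, where $x$ is a clock,
$c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. A \emph{timed automaton} $\A$
has finitely many clocks, locations and edges. Each location $\ell$ carries a
guard $\mathcal I(\ell)$, its \emph{invariant}, and a label in $2^{\AP}$. An
edge $e$ has a source $\ell$, a guard $g$, a set $Y$ of clocks to reset, and a
target $\ell'$. Parallel edges are allowed.

A \emph{state} is a pair $s=(\ell,v)$, where $v$ gives each clock a value in
$\IR_+$ and satisfies $\mathcal I(\ell)$. The edge $e$ is \emph{enabled} at
$(\ell,v)$ if $v\models\mathcal I(\ell)\wedge g$ and
$v[Y:=0]\models\mathcal I(\ell')$. Firing it leads to $(\ell',v[Y:=0])$. We
write $I(s)$ for the set of delays $t\ge0$ such that some edge is enabled at
$s+t=(\ell,v+t)$. Invariants are convex, so $\mathcal I(\ell)$ holds throughout
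such a delay. The set $I(s)$ is a finite union of intervals, and as
in~\cite{STA} it is assumed non-empty. A \emph{run} is an infinite sequence
\[
\varrho=s_0\xrightarrow{\tau_1,e_1}s_1\xrightarrow{\tau_2,e_2}\cdots
\]
in which $s_n$ results from firing $e_n$ at $s_{n-1}+\tau_n$.

Let $M$ be the largest constant of $\A$, or $0$ if there is none. We use the
usual finite partition of valuations into \emph{regions}~\cite{AD94}. When there
is a single clock we use the coarser partition of~\cite{LMS04}: the constants of
$\A$, together with $0$, cut $\IR_+$ into points and open intervals. In both
cases the guards and invariants of $\A$ are constant on each region, a reset
maps each region into a region, and clock values above $M$ are not
distinguished. Moreover, for a region $r$ the set
\[
J(v,r)=\{t\ge0\mid v+t\in r\}
\]
is an interval, and whether it is empty depends only on $r$ and on the region of
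$v$. If it is not empty, it is a single point exactly when $r$ fixes the value
of some clock.

\subsection{Stochastic timed automata}
A \emph{stochastic timed automaton} is a timed automaton with a positive weight
on each edge and a probability measure $\mu_s$ on $I(s)$ for each state $s$. The
measure depends measurably on $s$ and satisfies the following condition.
\begin{itemize}
\item[$(\star)$] If $I(s)$ is finite, each of its points has positive mass.
Otherwise $\mu_s$ has the same null sets as Lebesgue measure on $I(s)$.
\end{itemize}
From $s$, one draws a delay $t$ according to $\mu_s$, and then an edge enabled
at $s+t$ with probability proportional to its weight. This defines a Markov
chain. We write $\Prob_s$ for the law of its run from $s$, given by the
Ionescu-Tulcea theorem.

A finite Markov chain is a special case: take no clocks, use the transition
probabilities as weights, and let all delays be exponential with rate~$1$.

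\subsection{Specifications}
An \emph{untimed property} is a set of infinite words over $2^{\AP}$, and a run
satisfies it if its sequence of labels belongs to it. It is a \emph{safety}
property if every word outside it has a finite prefix with no extension in it.
A \emph{simple safety} property requires all letters to satisfy a given Boolean
formula in disjunctive normal form, and a \emph{B\"uchi} property requires
infinitely many letters to do so. A \emph{Muller} property requires the set of
letters (or of propositions) seen infinitely often to belong to a given list.
These forms include those of~\cite[Section~2.3]{STA}.

A \emph{specification automaton} $\B$ is a timed automaton with its own clocks,
without invariants, whose edges read letters of $2^{\AP}$. It is deterministic
and complete: for each location, valuation and letter, exactly one edge reading
that letter is enabled. Given a run of $\A$, it starts with all clocks at $0$,
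in a location determined by the label of $s_0$. At step $n$ it waits $\tau_n$
and reads the label of $s_n$. It accepts according to a B\"uchi or Muller
condition on its locations. It is \emph{untimed} if it has no clocks.

The \emph{almost-sure model-checking problem} asks, given $\A$, a state $s$ with
rational clock values and a specification, whether the specification has
$\Prob_s$-probability~$1$. The measures $\mu_s$ are promised to satisfy the
hypotheses of the class considered; the algorithms do not read them.

\subsection{Classical results}
Besides the properties of regions above, we use three facts. None of them
involves clocks.
\begin{itemize}
\item[(F1)] Every $\omega$-regular property, and in particular every \LTL{}
formula, is recognised by a deterministic Muller automaton~\cite{McN66,VW94}.
\item[(F2)] Deciding whether a finite Markov chain satisfies an \LTL{} formula
(with next and until) with probability~$1$ is in \PSPACE~\cite{CY95} and is
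\PSPACE-hard~\cite{Var85}.
\item[(F3)] Nondeterministic logarithmic space is closed under
complement~\cite{Imm88,Sze88}, and nondeterministic polynomial space equals
\PSPACE~\cite{Sav70}.
\end{itemize}

\section{What the thick graph decides}\label{sec:thick}

\subsection{Construction}
A \emph{node} is a pair $q=(\ell,r)$, where $r$ is a region satisfying
$\mathcal I(\ell)$. We write $[s]$ for the node containing the state $s$. A
\emph{region edge} from $q$ is a triple $f=(q,r',e)$ such that $e$ is enabled on
$(\ell,r')$ and $J(v,r')\ne\emptyset$ for $v\in r$. It stands for waiting until
$r'$ and then firing $e$, and it leads to a well-defined node. We say that $f$
\emph{fires in} $r'$. Each step of a run takes exactly one region edge.

\begin{defi}
The region edge $f$ is \emph{thick} if, for $v\in r$, the interval $J(v,r')$ has
positive length or the set $I(\ell,v)$ is finite. The \emph{thick graph}
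$\G(\A)$ consists of the nodes and the thick edges. Choosing uniformly among the
thick edges from each node gives a finite Markov chain $\MC(\A)$.
\end{defi}

The choice of $v\in r$ does not matter, since $I(\ell,v)$ is the union of the
intervals $J(v,r')$ over the region edges from $q$. For a finite sequence $\pi$
of region edges, $\Prob_s(\pi)$ denotes the probability that the run begins with
$\pi$. Let $p(f)>0$ be the weight of $e$ divided by the total weight of the
edges enabled on $(\ell,r')$. For $s=(\ell,v)$ in $q$ we have
\begin{equation}\label{eq:step}
\Prob_s(f)=p(f)\,\mu_s\bigl(J(v,r')\bigr).
\end{equation}

\begin{lem}\label{lem:positive}
$\Prob_s(\pi)>0$ if and only if $\pi$ is a path of $\G(\A)$ from $[s]$. In
particular, almost every run takes only thick edges.
\end{lem}

\begin{proof}
By $(\star)$, the quantity~\eqref{eq:step} is positive exactly when $f$ is
thick. For longer sequences,
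$\Prob_s(f\pi)=p(f)\int_{J(v,r')}\Prob_{s_t}(\pi)\,\mathrm d\mu_s(t)$, where the
state $s_t$ reached by firing $e$ after delay $t$ lies in the target of $f$. By
induction, the integrand is everywhere positive if $\pi$ is a path of $\G(\A)$
from that target, and zero otherwise. The last claim follows because there are
countably many finite sequences.
\end{proof}

The runs violating a safety property are those that begin with one of countably
many finite sequences. This gives the following, for every stochastic timed
automaton.

\begin{cor}\label{cor:safety}
An untimed safety property holds almost-surely from $s$ if and only if all
infinite paths of $\G(\A)$ from $[s]$ satisfy it. \qed
\end{cor}

\subsection{Fairness and bottom components}
Let $\Inf(\varrho)$ be the set of nodes that $\varrho$ visits infinitely often.
The run is \emph{fair} if it takes infinitely often every thick edge whose
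source is in $\Inf(\varrho)$. The automaton is \emph{almost-surely fair} if,
from every state, almost every run is fair. A \emph{BSCC} is a strongly
connected component that no edge leaves.

\begin{prop}\label{prop:bscc}
Let $\A$ be almost-surely fair. For a set $B$ of nodes, $\Prob_s(\Inf=B)>0$ if
and only if $B$ is a BSCC of $\G(\A)$ reachable from $[s]$.
\end{prop}

\begin{proof}
Almost every run is fair and takes only thick edges. For such a run,
$\Inf(\varrho)$ is reachable, strongly connected and closed under thick edges,
so it is a reachable BSCC. Conversely, a reachable BSCC $B$ is entered with
positive probability by Lemma~\ref{lem:positive}. Almost every run that enters
$B$ stays there, and then the BSCC $\Inf(\varrho)$ equals $B$.
\end{proof}

Whether $\varrho$ satisfies a B\"uchi or Muller condition depends only on
$\Inf(\varrho)$, so we may speak of \emph{accepting} sets of nodes. Under
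almost-sure fairness, the condition has probability~$1$ if and only if every
reachable BSCC is accepting.

\subsection{Extension to specification automata}\label{sec:product}
The product $\A\ltimes\B$ has pairs of locations, the clocks of both automata
and the invariants of $\A$. It has an edge $(e,e')$ for each edge $e$ of $\A$
and each edge $e'$ of $\B$ reading the label of the target of $e$. This edge
carries both guards, both sets of resets, and the weight of $e$. The delay
distribution of a state is that of its $\A$-component.

Since $\B$ is deterministic and complete, each enabled edge of $\A$ yields
exactly one enabled edge of the product. So the product is a stochastic timed
automaton whose first component, delays included, has the law of a run of $\A$,
and whose second component is the corresponding run of $\B$. Thus $\B$ accepts
almost-surely if and only if its acceptance condition holds almost-surely in the
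product.

If $\B$ is untimed, the product has the same regions and the same possible
delays as $\A$. In that case $\G(\A\ltimes\B)$ is the synchronous product of the
labelled graph $\G(\A)$ with $\B$.

\section{Typical runs}\label{sec:typical}

This section applies to every stochastic timed automaton. A set $C$ of runs
\emph{occurs at position $n$} of a run if the suffix starting at $s_n$ belongs
to $C$.

\begin{lem}\label{lem:count}
Let $C$ be a measurable set of runs that depends only on the first $k\ge1$
steps. Almost-surely, $C$ occurs infinitely often or
$\sum_n\Prob_{s_n}(C)<\infty$.
\end{lem}

\begin{proof}
Fix $m$. For $n\ge m$, let $A_n$ be the event that $C$ occurs at no position in
$[m,n-k]$. This event depends only on the first $n$ steps. If $j$ is the first
position $\ge m$ at which $C$ occurs, then ``$A_n$ holds and $C$ occurs at $n$''
forces $j\le n<j+k$. So it happens for at most $k$ values of $n$, and by the
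Markov property
\[
\mathbb E_s\Bigl[\,\sum_{n\ge m}\mathbf 1_{A_n}\Prob_{s_n}(C)\Bigr]
=\sum_{n\ge m}\Prob_s(A_n\text{ and $C$ occurs at $n$})\le k .
\]
Hence, almost-surely, the sum in brackets is finite for every $m$. If $C$ occurs
finitely often, take $m$ beyond all its occurrences: then every $A_n$ holds.
\end{proof}

We call \emph{patterns} the following countably many sets of runs:
\begin{itemize}
\item for each non-empty finite path $\pi$ of $\G(\A)$, the runs that begin
with $\pi$;
\item for integers $N\ge1$ and $K\ge0$, the set $D_{N,K}$ of runs in which one
of the first $N$ delays exceeds $K$.
\end{itemize}

\begin{defi}
A run is \emph{typical} if it takes only thick edges, and every pattern $C$ with
$\limsup_n\Prob_{s_n}(C)>0$ occurs infinitely often in it. A run is
\emph{recurrent} if there is an infinite set $S$ of positions such that, for
every pattern $C$, the value $\Prob_{s_n}(C)$ is the same for all $n\in S$.
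\end{defi}

By Lemmas~\ref{lem:positive} and~\ref{lem:count}, \emph{almost every run is
typical}, from every initial state. A run that visits some state infinitely
often is recurrent.

\begin{lem}\label{lem:recurrent}
A typical recurrent run is fair.
\end{lem}

\begin{proof}
Let $f$ be a thick edge with source in $\Inf(\varrho)$, and pick $m\in S$.
Follow the run from position $m$ until it visits the source of $f$, and append
$f$. This gives a path $\pi$ of $\G(\A)$ from $[s_m]$. By
Lemma~\ref{lem:positive}, $\Prob_{s_n}(\pi)=\Prob_{s_m}(\pi)>0$ for all
$n\in S$. So $\pi$, and with it $f$, occurs infinitely often.
\end{proof}

\section{Application to two classes of automata}\label{sec:classes}

\subsection{Single-clock automata}
We identify a valuation with the value of the clock, and make one assumption.
\begin{itemize}
\item[(C)] For each location $\ell$ and all $0<a<b$, the map
$v\mapsto\mu_{(\ell,v)}([a,b])$ is continuous at every state $(\ell,v)$ for
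which $I(\ell,v)$ is infinite.
\end{itemize}
The single-clock results of~\cite[Section~7.1]{STA} assume three conditions,
(H3)--(H5). Condition (H3) is the same continuity for all closed intervals and
at all states, so it implies (C).

\begin{thm}\label{thm:single}
In a single-clock stochastic timed automaton satisfying \textup{(C)}, every
typical run is fair. Hence the automaton is almost-surely fair.
\end{thm}

\begin{proof}
Let $\varrho$ be typical. By Lemma~\ref{lem:recurrent}, we may assume that it
visits no state infinitely often. It then resets the clock finitely often, since
each reset leads to one of the finitely many states $(\ell,0)$. So from some
point on the clock is non-decreasing, it stays in one region $r$, and every step
fires in $r$. The region $r$ is an open interval, for otherwise some state would
be visited infinitely often.

Let $q=(\ell,r)\in\Inf(\varrho)$, and let $v_1\le v_2\le\cdots$ be the clock
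values at the visits to $q$ after that point. Some region edge from $q$ fires in
the open interval $r$, so $I(\ell,v_i)$ is infinite. Therefore every thick edge
from $q$ fires in an open interval.

Suppose that a thick edge $f$ from $q$ fires in $r'\ne r$. Then $r'$ lies above
$r$, and $(v_i)$ converges to some $v\le\inf r'$. The pair $(\ell,v)$ is a
state, because the invariant is convex and holds on $r$ and on $r'$. Choose
$0<a<b$ with $v+[a,b]\subseteq r'$. Then $[a,b]\subseteq I(\ell,v)$. As $r'$ is
open, we also have $[a,b]\subseteq J(v_i,r')$ for large $i$.
By~\eqref{eq:step}, (C) and $(\star)$, for large $i$,
\[
\Prob_{(\ell,v_i)}(f)\ \ge\ p(f)\,\mu_{(\ell,v_i)}([a,b])
\ \xrightarrow[i\to\infty]{}\ p(f)\,\mu_{(\ell,v)}([a,b])\ >\ 0 .
\]
Being typical, $\varrho$ takes $f$ infinitely often. This is impossible, since
its steps eventually all fire in $r$.

So every thick edge from $q$ fires in $r$, which means that
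$\mu_{(\ell,v_i)}(J(v_i,r))=1$. By~\eqref{eq:step}, each thick edge $f$ from $q$
has probability $p(f)>0$ at every state $(\ell,v_i)$. Hence $\varrho$ takes it
infinitely often.
\end{proof}

If $\B$ is untimed, then $\A\ltimes\B$ again has a single clock and
satisfies~(C), so the theorem applies to it too.

\begin{rem}
Some condition on $\mu$ is necessary. Take a location $\ell$ with invariant
$x<2$, a loop guarded by $x<1$, an exit guarded by $1<x<2$, and no reset. From
$(\ell,v)$ with $v<1$, let the clock value after the delay be uniform on $(1,2)$
with probability $(1-v)/4$, and uniform on $(v,1)$ otherwise. Each loop halves
$1-v$ on average. From $(\ell,0)$, the exit is therefore taken with probability
at most $\sum_{n\ge0}2^{-n}/4=1/2$, although it is thick.
\end{rem}

\subsection{Reactive and weak reactive automata}
Write $s\approx s'$ if the two states have the same location, and each clock
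either has the same value in both or exceeds $M$ in both. Let $L_u$ be the set
of locations $\ell$ such that $I(\ell,v)$ is unbounded for all states
$(\ell,v)$. The following classes are those of~\cite[Section~7.2]{STA}.

\begin{defi}
A stochastic timed automaton is \emph{weak reactive} if there are
$\lambda_0,\lambda_1>0$ and $N\ge1$ such that:
\begin{itemize}
\item[(W1)] $\mu_s=\mu_{s'}$ whenever $s\approx s'$;
\item[(W2)] $\mu_s([M,\infty))\ge\lambda_0$ whenever the location of $s$ is in
$L_u$;
\item[(W3)] from every state, with probability at least $\lambda_1$, one of
$s_0,\dots,s_{N-1}$ has its location in $L_u$.
\end{itemize}
It is \emph{reactive} if $I(s)=\IR_+$ for all $s$, and $\mu_s$ depends only on
the location of $s$.
\end{defi}

Reactive automata are weak reactive, with $N=1$.

\begin{lem}\label{lem:long}
Under \textup{(W1)}, a run with infinitely many delays larger than $M$ is
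recurrent.
\end{lem}

\begin{proof}
If $s\approx s'$, the two states have the same delay distribution. After equal
delays they lie in the same region, and firing the same edge leads again to
equivalent states. By induction, the sequence of delays and region edges has the
same law from $s$ and from $s'$, so every pattern has the same probability from
both.

After a step whose delay exceeds $M$, each clock is $0$ or larger than $M$. Such
states fall into finitely many $\approx$-classes, and the run visits one of
these classes infinitely often.
\end{proof}

\begin{thm}\label{thm:reactive}
Let $\A$ be weak reactive and let $\B$ be a specification automaton, possibly
timed. Then $\A$ and $\A\ltimes\B$ are almost-surely fair.
\end{thm}

\begin{proof}
If the location of $s$ is in $L_u$, then $I(s)$ contains a half-line. By
$(\star)$, the measure $\mu_s$ has no atom and gives positive mass to every
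$(K,\infty)$. Applying this and (W2) at the first visit to $L_u$, we get from
(W3) that, for every state $s$ and every $K$,
\[
\Prob_s(D_{N,M})\ge\lambda_0\lambda_1
\qquad\text{and}\qquad \Prob_s(D_{N,K})>0 .
\]
Let $\varrho$ be a typical run of $\A$. By the first inequality, it has
infinitely many delays larger than $M$. So it is recurrent by
Lemma~\ref{lem:long}, and fair by Lemma~\ref{lem:recurrent}.

By recurrence and the second inequality, $\limsup_n\Prob_{s_n}(D_{N,K})>0$ for
every $K$. So the delays of $\varrho$ are unbounded. The delays of
$\A\ltimes\B$ have the same law as those of $\A$, and are therefore
almost-surely unbounded too. The product satisfies (W1) for its own largest
constant $M'$, because $M'\ge M$. Lemmas~\ref{lem:long}
and~\ref{lem:recurrent}, applied to the product, show that almost all its runs
are fair.
\end{proof}

\begin{rem}
In~\cite[Lemma~8.3]{STA} the product is handled by stating that it is again weak
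reactive. When $M'>M$, however, (W2) gives no uniform lower bound on
$\mu_s([M',\infty))$. Passing through unbounded delays avoids this point.
\end{rem}

\section{Decidability and complexity}\label{sec:algo}

We first record that $\MC(\A)$ is a correct abstraction for both classes.

\begin{cor}\label{cor:mc}
Let $\A$ be weak reactive, or have a single clock and satisfy \textup{(C)}. An
$\omega$-regular property holds almost-surely in $\A$ from $s$ if and only if it
holds almost-surely in $\MC(\A)$ from $[s]$.
\end{cor}

\begin{proof}
By (F1), the property is given by an untimed specification automaton $\B$. View
$\MC(\A)$ as a reactive automaton without clocks; its thick graph is $\G(\A)$.
The products $\A\ltimes\B$ and $\MC(\A)\ltimes\B$ are almost-surely fair by
Theorems~\ref{thm:single} and~\ref{thm:reactive}. They have the same thick graph
by Section~\ref{sec:product}, so Proposition~\ref{prop:bscc} gives the same
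answer for both.
\end{proof}

\begin{thm}\label{thm:main}
Almost-sure model-checking of stochastic timed automata is:
\begin{enumerate}
\item[(i)] \PSPACE-complete for simple safety properties;
\item[(ii)] \NL-complete for single-clock automata satisfying \textup{(C)},
against B\"uchi properties, Muller properties or untimed specification automata;
\item[(iii)] \PSPACE-complete for single-clock automata satisfying \textup{(C)},
against \LTL{} formulas, with or without the next operator;
\item[(iv)] \PSPACE-complete for reactive automata and for weak reactive
automata, against B\"uchi properties, Muller properties or timed specification
automata.
\end{enumerate}
\end{thm}

\begin{proof}
The lower bounds are proved in Appendix~\ref{app:lower}. We prove the upper
bounds.

For (i), Corollary~\ref{cor:safety} reduces the problem to checking that no node
with a forbidden label is reachable in $\G(\A)$. For (ii) and (iv), consider
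$\A$, or $\A\ltimes\B$ if the specification is an automaton. It is almost-surely
fair by Theorem~\ref{thm:single} or~\ref{thm:reactive}. By
Proposition~\ref{prop:bscc}, we must check the following in its thick graph: for
each reachable node $q$, if every node reachable from $q$ can reach $q$, then
the set of nodes reachable from $q$ is accepting.

Both checks consist of a fixed number of nested loops, over the nodes and over
the input, around reachability tests. With a single clock, a node is described
by a constant number of pointers into the input, and thick edges are recognised
in logarithmic space by comparing constants. By (F3), either answer to a
reachability test can be guessed and verified in nondeterministic logarithmic
space. This gives (ii). With several clocks, nodes have descriptions of
polynomial size, and thick edges are recognised in polynomial space by
enumerating the regions crossed as time elapses. By (F3), this gives (i)
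and~(iv).

For (iii), the chain $\MC(\A)$ can be built in polynomial time, and we apply
Corollary~\ref{cor:mc} and (F2). The deterministic automaton for the formula
serves only in the proof of that corollary and is never constructed.
\end{proof}

\section{Conclusion}
For single-clock automata satisfying (C) and for weak reactive automata,
almost-sure fairness follows from one fact: along a typical run, a pattern keeps
occurring unless its probability vanishes. The complexity theorem of~\cite{STA}
then reduces to questions about finite graphs and finite Markov chains. The
topological semantics and the study of Zeno runs in~\cite{STA} are separate from
that theorem, and we have not revisited them. Beyond safety properties, our
results do not cover arbitrary automata with several clocks, where a typical run
can be unfair.

\appendix

\section{Details for Section~\ref{sec:algo}: the lower bounds}\label{app:lower}

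The first two reductions build an automaton with an absorbing location
$\mathsf{halt}$. We label $\mathsf{halt}$ by $\emptyset$ and all other locations
by $\{\mathsf{ok}\}$. Avoiding $\mathsf{halt}$ is then equivalent both to
``always $\mathsf{ok}$'' and to ``infinitely often $\mathsf{ok}$''. So it can be
written as a simple safety, B\"uchi or Muller property, or as a fixed
specification automaton.

\subsection*{Reactive automata: items (i) and (iv)}
We reduce from the following standard \PSPACE-complete problem. Given $n$ in
unary and a deterministic Turing machine confined to $n$ binary cells, all
initially $0$, decide whether the machine runs forever.

The automaton scans the cells cyclically, one cell per step. It has clocks
$u,x_1,\dots,x_n$, all initially $0$, and no invariants. Its locations are
$\mathsf{start}$, $\mathsf{sink}$, $\mathsf{halt}$, and the triples $(z,i,j)$,
where $z$ is a control state, $i$ is the head position and $j$ is the next cell
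to scan. The edges are as follows.
\begin{itemize}
\item From the initial location $\mathsf{start}$, an edge with guard $u>2n$
resets $u$ and leads to $(z_0,1,1)$, where $z_0$ is the initial control state.
\item From $(z,i,j)$, an edge with guard $1<u<2\wedge x_j<2n$ \emph{reads}~$1$,
and an edge with guard $1<u<2\wedge x_j\ge2n$ \emph{reads}~$0$. Both reset $u$
and advance $j$ cyclically. If $j\ne i$, the edge writes back the bit it read
and keeps $z$ and $i$. If $j=i$, it writes a bit and updates $z$ and $i$ as the
machine does, or leads to $\mathsf{halt}$ if the machine halts.
\emph{Writing}~$1$ means resetting $x_j$, and \emph{writing}~$0$ means not
resetting it.
\item Edges to $\mathsf{sink}$ cover the remaining delays: $u\le2n$ from
$\mathsf{start}$, and $u\le1$ or $u\ge2$ from the triples. The locations
$\mathsf{sink}$ and $\mathsf{halt}$ have only an unguarded loop.
\end{itemize}
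With unit weights and exponential delays of rate~$1$, this automaton is
reactive.

Consider a run until it enters $\mathsf{sink}$ or $\mathsf{halt}$. At the first
scan of cell $j$ we have $x_j>2n$, so the bit read is $0$. Two successive scans
of $j$ are separated by $n$ delays in $(1,2)$, hence by a time in $(n,2n)$. In
particular, $x_j>n$ at every scan. So if a scan writes $1$, the next one finds
$x_j<2n$, and if it writes $0$, the next one finds $x_j>2n$. Each scan therefore
reads the bit last written. The run simulates the machine, and performs at least
one machine step in every $n$ scans.

The first step avoids $\mathsf{sink}$ with probability $\exp(-2n)$, and each
scan does so with probability $\exp(-1)-\exp(-2)$. Hence $\mathsf{halt}$ is
avoided almost-surely if and only if the machine runs forever.

\subsection*{Single-clock automata: items (ii) and (iii)}
A finite Markov chain, with one unused clock and exponential delays of rate~$1$,
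is a single-clock automaton satisfying (C). It also satisfies (H3)--(H5)
of~\cite{STA}. So it suffices to prove hardness for finite Markov chains.

For (ii), take a directed graph with a source vertex and a target vertex
$\mathsf{halt}$. Delete the edges leaving $\mathsf{halt}$, add a loop to every
vertex, and choose successors uniformly. Then $\mathsf{halt}$ is avoided
almost-surely if and only if it is unreachable from the source. Unreachability
is \NL-hard by (F3).

For (iii), hardness with the next operator is part of (F2). The syntax
of~\cite{STA} has only until, so we remove next. Split each state of the chain
into two consecutive copies with the same label, and mark the first copy with a
fresh proposition $a$. In the formula, recursively replace each $\mathbf X\psi$
by
\[
a\Until\bigl(\neg a\wedge(\neg a\Until(a\wedge\psi))\bigr).
\]
At positions $2i$ and $2i+1$ of the new word, this formula says that $\psi$
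holds at position $2i+2$. By induction on subformulas, the translated formula
holds at either of these two positions if and only if the original formula holds
at position $i$ of the original word. The translation has linear size and
preserves the probability of satisfaction. This completes the proof of
Theorem~\ref{thm:main}. \qed

\end{document}
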